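# Polylogarithmic-Size Linear Formulations for Continuous Linear Programs with a Fixed Number of Free Breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise polynomial policies for continuous linear programs can be optimized by convex programming when their breakpoints are prescribed. Freeing the breakpoints destroys convexity. We show that a small linear program can nevertheless match all placements of the breakpoints at once. Fix constant constraint matrices, a degree for the polynomial data, and a finite-dimensional space of polynomial or exponential pieces. For every $\varepsilon$ there is a linear program of size $(k+\log\frac1\varepsilon)^{O(k+1)}$ that represents every feasible policy with values in the unit cube and at most $k$ arbitrary breakpoints. Each of its feasible points is realized by a policy, up to an error $\varepsilon$ in cost and constraints. The data enter only its objective and right hand side. Neither separation of the constraints nor a constraint qualification is needed. For separated problems with bounded policies, the restriction on the number of breakpoints can be removed, which gives formulations of size polylogarithmic in $1/\varepsilon$. These are existence results, and the exponents depend on the fixed dimensions.

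**Key words.** Continuous linear programming, free breakpoints, extended formulations, nonnegative rank

## 1 Introduction

This paper concerns the family of problems

$$
\begin{array}{lll}
\mathrm{CLP}(b,c): & \text{minimize} & \displaystyle\int_0^1 c(t)^\top x(t)\,\mathrm dt\\[2mm]
& \text{subject to} & \left.\begin{array}{l} Gx(t)+\displaystyle\int_0^t Hx(r)\,\mathrm dr\ge b(t)\\[1mm] 0\le x(t)\le \mathbf 1\end{array}\right\}\ \text{a.e.}
\end{array}
$$

The constant matrices $G$ and $H$ describe a fixed system, such as a fluid network or a production technology. The polynomials $b$ and $c$ describe demands and prices, and they vary between instances. Any finite bound on the policy $x$ can be brought to the stated form by scaling. The problem is *separated* if each row vanishes in $G$ or in $H$.

Such problems go back to Bellman [5]. For separated problems there are adaptive discretization methods by Pullan [13] and Luo and Bertsimas [12], and a simplex method for linear data by Weiss [16]. Fleischer and Sethuraman [9] gave discretizations of size polynomial in $1/\varepsilon$ for fluid networks. Bampou and Kuhn [4] addressed non-separated problems by optimizing over piecewise polynomial policies with prescribed breakpoints, which leads to semidefinite programs. Ahmadi and El Khadir [1] extended polynomial policies to semidefinite constraints.

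In [4, Remark 5.2] it is proposed to adapt the breakpoints to the instance. They can be treated as variables, as in [12], but the resulting problem is nonconvex. The following example shows what is lost by fixing them in advance.

**Example 1.1.** For $\gamma\in[0,1]$ consider the non-separated investment problem

$$
\text{maximize }\int_0^1(\gamma x_1+x_2)\,\mathrm dt\quad\text{subject to}\quad x_1(t)+x_2(t)\le\tfrac13+\int_0^t x_1(r)\,\mathrm dr,\quad 0\le x\le\mathbf 1 .
$$

The reward is at most $\frac13+\int(\gamma-t)x_1\,\mathrm dt$, and Gronwall's inequality gives $x_1\le e^t/3$. Hence it is optimal to use $(e^t/3,0)$ before time $\gamma$ and $(0,e^\gamma/3)$ afterwards.

*Any linear space that contains a feasible $\varepsilon$-optimal policy for every $\gamma$ has dimension at least $N=\lfloor 1/(7\sqrt\varepsilon)\rfloor$.* To see this, put $u_\gamma=3e^{-t}x_1$ for such a policy. Then $\int|t-\gamma|\,|u_\gamma-1_{[0,\gamma]}|\,\mathrm dt\le3\varepsilon$. Form the $N\times N$ matrix whose $(i,j)$ entry is the average of $u_{i/N}-u_{(i-1)/N}$ over the middle half of $[\frac{j-1}N,\frac jN]$. Each row differs from the corresponding row of the identity by at most $48N^2\varepsilon<1$ in the $1$-norm. The matrix is therefore nonsingular.

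This lower bound applies to every fixed grid, polynomial basis or other linear decision rule. We avoid it by using auxiliary variables that are not the coefficients of a feasible policy.

The precedent is the logarithmic-size approximation of the second-order cone by Ben-Tal and Nemirovski [6]. The closest earlier result, which we use, is due to Bogomolov, Fiorini, Maksimenko and Pashkovich [7]. It describes the convex hull of $N$ equally spaced points on a moment curve of fixed degree with polylogarithmically many inequalities, and thus handles a single free time. Extended formulations for switching constraints were studied by Buchheim [8], but their discretizations grow at least linearly with the number of grid cells.

Our difficulty is that several free times interact through constraints that hold along the whole path, and they may be arbitrarily close together. We exploit time invariance. When a cluster of breakpoints is moved rigidly, its duality gap against *any* dual policy is a nonnegative exponential polynomial of bounded order in the displacement. Such a function comes close to zero at only a bounded number of places. The precise internal shape of the cluster matters only at those places, and there the cluster can be split.

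We obtain the following results.

- For constant $G,H$, data of fixed degree and pieces from a fixed space of exponential polynomials, one linear program of size $(k+\log\frac1\varepsilon)^{O(k+1)}$ does at least as well as every bounded policy with $k$ free breakpoints. Its solutions are realizable up to tolerance $\varepsilon$ (Theorem 5.1).
- This program solves, to tolerance $\varepsilon$, every instance that has an optimal policy of that form (Corollary 5.2). In Example 1.1, polylogarithmic size thus replaces $\Omega(\varepsilon^{-1/2})$.
- For a fixed separated system with bounded policies and data of fixed degree, one linear program of polylogarithmic size solves all instances to tolerance $\varepsilon$, with no hypothesis on their optimal policies (Theorem 6.2).

In each case the coefficients of the data may be as large as $1/\varepsilon$. The results concern the size of formulations. We do not give an efficient procedure for constructing them or for recovering a policy, and the exponents grow with the dimensions of $G$.

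Section 2 fixes the model. Section 3 collects tools for nonnegative factorizations, and Section 4 applies them to the duality gap. Section 5 derives the linear program, and Section 6 treats separated problems.

**Notation** We write $\mathbf 1$ for the vector of ones and $r_\pm$ for componentwise positive and negative parts. Logarithms are binary. The letter $C$ denotes constants that may change from line to line. They depend only on $G$, $H$, the degree of the data and the function spaces involved. They never depend on $k$, on $\varepsilon$ or on the precision parameter $L$. We write $a\asymp a'$ if $a/C\le a'\le Ca$.

## 2 Formal Problem Statement

Fix $G,H\in\mathbb R^{m\times n}$ and an integer $d\ge1$. Given $\varepsilon\in(0,\frac14]$, we call the data *admissible* if they satisfy the following conditions.

**(C1)** $b$ and $c$ are polynomials of degree at most $d$.

**(C2)** Their coefficients are at most $1/\varepsilon$ in absolute value.

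A *rule space* is the space of real solutions of a nontrivial homogeneous linear differential equation with constant real coefficients. Examples are the polynomials of degree at most $\theta$, and $\operatorname{span}\{1,e^t\}$. Rule spaces are closed under translation and differentiation. The sum of two rule spaces lies in a rule space, and so do the reflections and the antiderivatives of the elements of a rule space.

Fix a rule space $\mathcal E$. A policy belongs to $\mathcal X_k$ if at most $k$ points cut $[0,1]$ into intervals on each of which every component agrees with an element of $\mathcal E$. These points may depend on the policy, and no minimum spacing is required.

Let $V(b,c)$ be the optimal value of $\mathrm{CLP}(b,c)$, and let $V_k(b,c)$ be the infimum over its feasible policies in $\mathcal X_k$. Infeasible problems have value $+\infty$.

Our formulations are specified by fixed policies $x^1,\dots,x^N$, fixed polynomials $b^1,\dots,b^N$ of degree at most $d$, and a fixed matrix $K\in\mathbb R^{R\times N}$:

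$$
\begin{array}{lll}
\mathrm{LP}(b,c): & \text{minimize} & \displaystyle\sum_{i=1}^N\mu_i\int_0^1c(t)^\top x^i(t)\,\mathrm dt\\[3mm]
&\text{subject to} & \displaystyle\sum_i\mu_ib^i=b,\quad \sum_i\mu_i=1,\quad K\mu\ge0,\quad \mu\in[-2,2]^N .
\end{array}
$$

The first constraint equates polynomial coefficients. We call $N+R$ the *size*. The weights may be negative, so $\sum_i\mu_ix^i$ need not be a feasible policy. The inequalities $K\mu\ge0$ will guarantee that some other policy has almost the same cost and is almost feasible.

## 3 Nonnegative Factorizations

### 3.1 Basic Rules

Matrices may have infinite index sets. A matrix has *nonnegative rank* at most $R$ if it is a sum of $R$ products of a nonnegative function of the row and a nonnegative function of the column.

We call a nonnegative matrix $F$ *$(R,\gamma)$-factorable* if some $F'$ of nonnegative rank at most $R$ satisfies $(1-\gamma)F\le F'\le F$ entrywise. The following rules are immediate.

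- Transposing a matrix, or deleting or repeating rows or columns, preserves factorability. So does replacing the columns by nonnegative combinations of columns.
- If we add matrices or stack blocks of rows, the ranks add and the largest $\gamma$ applies.
- Under entrywise products, the ranks multiply and the errors $\gamma$ add.

We also use barycentric spanners [3].

**Lemma 3.1.** *A bounded set that spans a space of finite dimension $D$ contains $D$ elements of which every element of the set is a linear combination with coefficients in $[-2,2]$.*

*Proof.* Choose $D$ elements whose absolute determinant is at least half the supremum, and apply Cramer's rule. □

### 3.2 Exponential Polynomials

Let $\mathcal F$ be a rule space of dimension $\nu$. Its elements extend to entire functions. For $t_0\in\mathbb R$ and $0<\rho\le2$ put

$$\|f\|_{t_0,\rho}=\sum_{a<\nu}|f^{(a)}(t_0)|\,\rho^a .$$

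**Lemma 3.2.** *The following statements hold for all nonzero $f\in\mathcal F$, with constants independent of $f$, $t_0$ and $\rho$.*

*(i) We have $|f(z)|\le C\|f\|_{t_0,\rho}$ for complex $z$ with $|z-t_0|\le2\rho$. The average of $|f|$ over any subinterval of $[t_0-2\rho,t_0+2\rho]$ of length at least $\rho/2$ is at least $\|f\|_{t_0,\rho}/C$.*

*(ii) Write $f=Pu$, where $P$ is the monic real polynomial formed from the zeros of $f$ in $|z-t_0|<\rho$, with multiplicities. Then $\deg P\le C$. Moreover, there is $\lambda>0$ such that $|u|\le C\lambda$ on $|z-t_0|\le2\rho$ and $|u|\ge\lambda$ on $|z-t_0|\le3\rho/4$.*

*Proof.* The function $g(z)=f(t_0+\rho z)/\|f\|_{t_0,\rho}$ solves a monic equation of order $\nu$ whose coefficients depend continuously on $\rho\in[0,2]$. Its initial values have $1$-norm one. Thus all such $g$ lie in a family of nonzero entire functions that is compact under locally uniform convergence. This proves (i). By Hurwitz's theorem it also bounds the number of zeros.

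Now factor $g=Pu$ with respect to the unit disc. Since $|P|\ge1$ on $|z|=2$, the maximum principle gives $|u|\le C$ on $|z|\le2$. On $|z|\le\frac12$ we have $|P|\le C$ and $\max|g|\ge1/C$, so $|u|\ge1/C$ at some point of that disc. Harnack's inequality, applied to the positive harmonic function $\log(2C/|u|)$ on the unit disc, bounds $|u|$ from below on $|z|\le\frac34$. Scaling back proves (ii). □

Theorem 5 of [7] states that, for $N>p\ge2$, the polytope $\operatorname{conv}\{(i,i^2,\dots,i^p):i=1,\dots,N\}$ is a projection of a polytope with at most $2(2\lfloor\log(N-1)\rfloor+2)^{\lfloor p/2\rfloor}$ facets. Consider the matrix $(P(i))$ whose rows are all polynomials of degree at most $p$ that are nonnegative on $\{1,\dots,N\}$. By Farkas' lemma and the factorization theorem of Yannakakis [17], its nonnegative rank exceeds this number of facets by at most one. For $N\le p$ its nonnegative rank is trivially at most $p$.

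From now on, $L$ is an integer exceeding a sufficiently large constant.

**Lemma 3.3** (One Free Time)**.** *Let $\Gamma$ be an arithmetic progression of at most $4^L$ points in an interval of length one. The matrix $(f(t))$, indexed by all $f\in\mathcal F$ that are nonnegative on $\Gamma$ and all $t\in\Gamma$, is $(L^C,2^{-L})$-factorable.*

*Proof.* For $f\ne0$, apply Lemma 3.2(ii) at the midpoint of the interval with $\rho=1$. After changing the signs of both factors if necessary, $u\ge\lambda$ on the interval and $P\ge0$ on $\Gamma$. The matrix $(P(t))$ has nonnegative rank at most $L^C$ by the result just quoted.

Split the interval into $C$ parts of a small constant length $\tau$. On a part with centre $t_1$, expand $u(t)=\sum_au_a\xi^a$ with $\xi=(t-t_1)/\tau\in[-1,1]$. Then $u_0\ge\lambda$. If $\tau$ is small enough, Cauchy's estimates give $|u_a|\le2^{-a-1}\lambda$ for $a\ge1$. Consequently

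$$\Big(u_0-\sum_{a=1}^L|u_a|-2^{-L-1}\lambda\Big)+\sum_{a=1}^L|u_a|\big(1+\operatorname{sign}(u_a)\xi^a\big)$$

lies between $(1-2^{-L})u$ and $u$. It is a nonnegative combination of the $2L+1$ nonnegative functions $1$ and $1\pm\xi^a$. The product rule finishes the proof. □

## 4 Factorization of the Duality Gap

### 4.1 Local Trajectories

Let $I$ be a compact interval of length at most one. A *primal trajectory* on $I$ is a function

$$w=(x,\;Gx+HX-b),\qquad x=X',$$

and a *dual trajectory* is a function

$$v=(c-G^\top y-H^\top Y,\;y),\qquad y=-Y'.$$

Here $X$ and $Y$ are arbitrary Lipschitz functions, and $b$ and $c$ are arbitrary polynomials of degree at most $d$. Both notions are preserved by scaling, translation and restriction. The product rule gives

$$S_I(w,v):=\int_Iv^\top w\,\mathrm dt=\int_I(c^\top x-b^\top y)\,\mathrm dt-\big[Y^\top HX\big]_I ,\tag{4.1}$$

where the bracket denotes the difference of the values at the two endpoints.

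Let $\mathcal V(I)$ be the set of all dual trajectories with $0\le v\le\mathbf 1$. Let $\mathcal W_k(I)$ be the set of primal trajectories with $0\le w\le\mathbf 1$ that have at most $k$ interior breakpoints, such that on each piece every component is *monotone* and agrees with an element of $\mathcal E$. No piecewise structure is imposed on $v$.

Our aim is to factorize $S_I+\omega$ on $\mathcal W_k(I)\times\mathcal V(I)$ for a small constant $\omega>0$.

**Lemma 4.1** (No Breakpoints)**.** *If $\omega\ge2^{-L}$, then $S_I+\omega$ is $(L^C,C2^{-L})$-factorable when $w$ ranges over $\mathcal W_0(I)$ and $v$ ranges over all measurable functions with $0\le v\le\mathbf 1$.*

*Proof.* By Lemma 3.2(i) and Cauchy's estimate, $|w_l'|\le C/|I|$ on $I$ for each component $l$. Cut $I$ into $4^L$ equal cells $I_t$ with midpoints $t$. Then

$$\Big|S_I(w,v)-\sum_l\sum_tw_l(t)\int_{I_t}v_l\Big|\le C4^{-L}.$$

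The double sum is $(L^C,2^{-L})$-factorable by Lemma 3.3. Adding the nonnegative constant $\omega-C4^{-L}$ to it gives a lower bound on $S_I+\omega$ with relative error at most $C2^{-L}$. □

### 4.2 Clusters of Breakpoints

Let $4^{-L}\le\sigma\le\rho/10$, $\rho\le1/22$ and $\omega\in[2^{-L},1]$, and put $J=[-3\rho,3\rho]$. A *shape* is an element of $\mathcal W_k([-11\rho,11\rho])$, for any $k$, whose breakpoints all lie in $[-\sigma,\sigma]$. For a shape $w$, a dual trajectory $v\in\mathcal V(J)$ and $|h|\le2\rho$, define

$$\psi_w(v,h)=\omega+\int_Jv(t)^\top w(t-h)\,\mathrm dt .$$

The next lemma is the central step. It replaces a displacement that depends on the primal trajectory by a bounded number of displacements that depend on the dual one.

**Lemma 4.2** (Moving a Cluster)**.** *The pairs $(w,h)$, where $w$ is a shape and $h\in\sigma\mathbb Z\cap[-\rho,\rho]$, can be partitioned into at most $L^C$ classes with the following property. On each class, and for all $v\in\mathcal V(J)$,*

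$$\psi_w(v,h)=F_0\big((w,h),v\big)+\sum_{j=1}^{C}F_j\big((w,h),v\big)\,\psi_w\big(v,h_j(v)\big).\tag{4.2}$$

*Each $F_j$ is $(L^C,2^{-L})$-factorable, and $h_j(v)\in[-\rho,\rho]$ depends only on $v$ and the class.*

*Proof.* **Step 1: finite dimensionality.** Let $X,b$ represent $w$, and let $Y,c$ represent $v$. Put $X^{[0]}=X$ and $X^{[a+1]}(t)=\int_0^tX^{[a]}$. By (4.1) and repeated integration by parts,

$$\psi_w(v,h)=\omega+\Big[\sum_{a=0}^d(-1)^ac^{(a)}(t)^\top X^{[a]}(t-h)-Y(t)^\top HX(t-h)\Big]_{t=-3\rho}^{3\rho}-\int_Jb(t-h)^\top y(t)\,\mathrm dt .$$

The points $\pm3\rho-h$ lie in the two outer pieces of $w$. On those pieces the components of $X^{[0]},\dots,X^{[d]}$ agree with elements of a fixed rule space.

Two facts follow. First, $\psi_w(v,\cdot)$ agrees on $[-2\rho,2\rho]$ with an element of a fixed rule space $\mathcal F$. Second, $\psi_w$ depends affinely on a bounded number of parameters of $w$, namely the coefficients of $b$ and of the outer pieces of the $X^{[a]}$. Hence the functions $\psi_w(\cdot,\cdot)$ span a space of dimension at most $C$. They are also uniformly bounded.

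**Step 2: types.** Let $f_l^+,f_l^-\in\mathcal E$ be the right and left outer pieces of the component $w_l$. For $a<\dim\mathcal E$ consider the numbers

$$A_{l,a}^\pm=\omega+\rho^a\,|(f_l^\pm)^{(a)}(0)|,\qquad A_l^0=\frac1\sigma\int_{-2\sigma}^{2\sigma}(w_l+\omega)\,\mathrm dt .$$

They lie in $[2^{-L},C]$ by Lemma 3.2(i). The *type* of $w$ is the list of the integer parts of their logarithms. There are at most $L^C$ types.

Let $2\sigma\le t\le5\rho$. By monotonicity, $w_l(t)$ is at least the smaller of the averages of $w_l$ over $[t/2,t]$ and $[t,2t]$. Lemma 3.2(i) therefore gives $w_l(t)\asymp\|f_l^+\|_{0,t}$, and so

$$w_l(t)+\omega\asymp\sum_aA^+_{l,a}\,(t/\rho)^a .$$

The same argument applies on the left.

Suppose that $w$ and $\tilde w$ have the same type. Then $w_l+\omega\asymp\tilde w_l+\omega$ pointwise for $2\sigma\le|t|\le5\rho$, and the integrals of these two functions over $[-2\sigma,2\sigma]$ are comparable. If $[t-\sigma,t+\sigma]$ meets $[-2\sigma,2\sigma]$, then $[t-5\sigma,t+5\sigma]$ contains that interval. Thus

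$$\int_{t-\sigma}^{t+\sigma}w_l\le C\int_{t-5\sigma}^{t+5\sigma}(\tilde w_l+\omega)\qquad(|t|\le4\rho).$$

For $|h|\le\rho$, multiply by $v_l(t+h)$, integrate over $t\in J-h$ and sum over $l$. This gives

$$\int_{h-\sigma}^{h+\sigma}\psi_w(v,g)\,\mathrm dg\le C\int_{h-5\sigma}^{h+5\sigma}\psi_{\tilde w}(v,g)\,\mathrm dg .$$

By Lemma 3.2(i) for $\mathcal F$, the left side is at least $\sigma\psi_w(v,h)/C$. We conclude that

$$\psi_w(v,h)\le C\max_{|g-h|\le5\sigma}\psi_{\tilde w}(v,g)\qquad(|h|\le\rho).\tag{4.3}$$

**Step 3: classes and critical displacements.** We use a small constant $\eta>0$ and a large integer constant $M\ge2$, both chosen in Step 4. The constants $C_1,C_2$ below depend on neither.

By Step 1 and Lemma 3.1, each type contains shapes $w^1,\dots,w^D$ with $1\le D\le C$ such that every $\psi_w$ of that type is a combination of the $\psi_{w^i}$ with coefficients in $[-2,2]$. Divide $[-2,2]^D$ into boxes of side at most $\eta$. A *class* is specified by the type of $w$, the box containing its coefficients, and the residue of $h/\sigma$ modulo $M$.

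Fix a class. Let $\Gamma$ be its set of displacements, an arithmetic progression with step $M\sigma$ and at most $4^L$ points. Choose one shape $w^0$ from the class. Now fix $v$ and write $\psi_i=\psi_{w^i}(v,\cdot)$. Every shape of the class satisfies

$$\psi_w(v,\cdot)=\psi_0+\sum_{i=1}^D\theta_i(w)\,\psi_i,\qquad|\theta_i(w)|\le\eta,\tag{4.4}$$

with coefficients independent of $v$.

The function $\psi_0$ is positive on $[-2\rho,2\rho]$. Its zeros in $|z|<2\rho$ thus form conjugate pairs $z_i,\bar z_i$ for $i=1,\dots,q$, where $q\le C$. By Lemma 3.2(ii) there is $\lambda>0$ such that $\psi_0(h)\asymp\lambda\prod_i|h-z_i|^2$ for real $|h|\le3\rho/2$. Put

$$\Pi(h)=\lambda\prod_{i=1}^q\big(|h-z_i|^2+\sigma^2\big).$$

Call $h\in\Gamma$ *critical* if $|h-z_i|<\sigma$ for some $i$. Applying (4.3) with $\tilde w=w^0$ for the first estimate, we obtain

$$0\le\psi_i\le C_1\Pi\ \text{ on }\Gamma\quad(0\le i\le D),\qquad \psi_0\ge\Pi/C_1\ \text{ at noncritical points of }\Gamma.\tag{4.5}$$

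**Step 4: interpolation.** Since $M\ge2$, each $z_i$ makes at most one point critical. We may therefore number the critical points $h_1,\dots,h_p$ and the zeros so that $p\le q$ and $|h_j-z_j|<\sigma$ for $j\le p$. Define the nonnegative polynomials

$$\Pi_j(h)=\lambda\sigma^2\prod_{i\le p,\ i\ne j}(h-h_i)^2\prod_{i>p}\big(|h-z_i|^2+\sigma^2\big),\qquad \ell_j(h)=\frac{\Pi_j(h)}{\Pi_j(h_j)} .$$

Then $\ell_j(h_j)=1$, and $\ell_j(h_i)=0$ for $i\ne j$.

For $i\le p$ we have $|h-z_i|^2+\sigma^2\asymp(h-h_i)^2+\sigma^2$ with absolute constants. Distinct points of $\Gamma$ are at least $M\sigma$ apart. Hence $\Pi_j(h_j)\ge\Pi(h_j)/C$, while $\Pi_j(h)\le C\sigma^2(h-h_j)^{-2}\,\Pi(h)$ for $h\ne h_j$. It follows that

$$\Pi(h_j)\,\ell_j(h)\le C_2M^{-2}\,\Pi(h)\qquad(h\in\Gamma,\ h\ne h_j).\tag{4.6}$$

Consider the linear operator $T\psi=\psi-\sum_{j\le p}\psi(h_j)\ell_j$. Every $T\psi$ vanishes at the critical points. By (4.5) and (4.6), a sufficiently large constant $M$ ensures that at all other points of $\Gamma$,

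$$T\psi_0\ge\Pi/(2C_1),\qquad|T\psi_i|\le2C_1\Pi\quad(1\le i\le D).$$

Take $\eta=1/(4DC_1^2)$. Then the functions $g_i^\pm=T\psi_0\pm D\eta\,T\psi_i$ are nonnegative on all of $\Gamma$. Applying $T$ to (4.4) yields

$$\psi_w(v,h)=\sum_{i=1}^D\sum_\pm\frac{1\pm\theta_i(w)/\eta}{2D}\;g_i^\pm(h)+\sum_{j=1}^p\ell_j(h)\,\psi_w(v,h_j).$$

The weights in the first sum are nonnegative and depend only on $w$. The functions $g_i^\pm$ and $\ell_j$ depend only on $v$. They are nonnegative on $\Gamma$, and they lie in a fixed rule space that contains $\mathcal F$ and the polynomials of degree at most $C$. By Lemma 3.3, their values at $h$ form $(L^C,2^{-L})$-factorable matrices.

Take $F_0$ to be the first sum and $F_j=\ell_j(h)$. For $j>p$ set $F_j=0$ and $h_j=0$. This proves (4.2). □

### 4.3 Induction on the Number of Breakpoints

**Proposition 4.3.** *If $\omega\in[12^k2^{-L},1]$, then $S_I+\omega$ is $\big(L^{C(k+1)},\,C(k+1)2^{-L}\big)$-factorable on $\mathcal W_k(I)\times\mathcal V(I)$.*

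*Proof.* Lemma 4.1 covers $k=0$. Let $k\ge1$, and let $(R,\gamma)$ be parameters that are valid both for $k-1$ and in Lemma 4.1. It suffices to prove $(L^CR,\gamma+C2^{-L})$-factorability with $C$ independent of $k$.

Translate $I$ to $[0,|I|]$ and put $\vartheta=4^{-L}$. Give each $w$ exactly $k$ breakpoints $s_1<\dots<s_k$, adding artificial ones if needed. Let $\sigma$ be the least power of two that is at least $\max\{s_k-s_1,\vartheta\}$. It takes $O(L)$ values.

There is $a\in\frac\sigma2\mathbb Z$ such that $[a,a+\vartheta]$ meets $[s_1,s_k]$. Indeed, either $\sigma=\vartheta$ and these intervals cover the line, or $s_k-s_1>\sigma/2$. Each side of $[a,a+\vartheta]$ has at most $k-1$ interior breakpoints. Let $\Delta$ be the distance from $s_1$ to the boundary of $I$.

*Case 1: $\Delta\le300\sigma$.* Given $\sigma$, there are at most $C$ possible values of $a$. Partition the rows according to $(\sigma,a)$. Discarding the integral over $I\cap[a,a+\vartheta]$ loses at most $C\vartheta\le C2^{-L}\omega$. Add $\omega/2$ to each of the two remaining integrals and apply the induction hypothesis.

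*Case 2: $\Delta>300\sigma$.* Let $\rho$ be the largest power of two with $13\rho\le\Delta$. Then $10\sigma\le\rho\le1/26$. Let $t_0$ be a multiple of $\rho$ nearest to $s_1$. Since $\Delta<26\rho$, there are at most $C$ possible values of $t_0$ for each $\rho$.

Choose $h\in\sigma\mathbb Z$ with $s_1\le t_0+h<s_1+\sigma$. Then $|h|\le\rho$, and $\bar w(t)=w(t+t_0+h)$ defines a shape. The shifted cut $\bar a=a-t_0-h$ is a multiple of $\sigma/2$ in $[-2\sigma,\sigma]$.

Partition the rows according to $(\sigma,\rho,t_0,\bar a)$, which gives $O(L^2)$ blocks, and fix one block. Put $\bar v(t)=v(t+t_0)$ for $t\in J$. Split $S_I+\omega$ into the integral over $t_0+J$ and the integrals over the two adjacent intervals, adding $\omega/3$ to each. Lemma 4.1 handles the two outer terms. The middle term is $\psi_{\bar w}(\bar v,h)$, defined with $\omega/3$ in place of $\omega$. Apply Lemma 4.2 to it, and refine the partition of the rows by the classes of that lemma.

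It remains to factorize $\psi_{\bar w}(\bar v,h_j(\bar v))$ for each $j$. Define $v_j(t)=\bar v(t+h_j(\bar v))$ on $J-h_j(\bar v)$, and set $v_j=0$ elsewhere. This function depends only on the column, and its restriction to $[-\rho,\rho]$ is a dual trajectory. We have

$$\psi_{\bar w}\big(\bar v,h_j(\bar v)\big)=\frac\omega3+\int_{-4\rho}^{4\rho}v_j^\top\bar w\,\mathrm dt .$$

Discard $[\bar a,\bar a+\vartheta]$, at a relative loss of at most $C2^{-L}$. What remains are the integrals over

$$[-4\rho,-\rho],\qquad[-\rho,\bar a],\qquad[\bar a+\vartheta,\rho],\qquad[\rho,4\rho].$$

These intervals are the same for all rows and columns of the block. Add $\omega/12$ to each integral. Lemma 4.1 applies to the first and the last, and the induction hypothesis applies to the other two.

Thus $\psi_{\bar w}(\bar v,h_j(\bar v))$ is $(4R,\gamma+C2^{-L})$-factorable. Substituting into (4.2) and stacking the at most $L^C$ blocks completes the induction. □

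Take $\omega=12^k2^{-L}$ and use $S_I\le n+m$. This gives the form of the result that we need.

**Theorem 4.4** (Factorization)**.** *If $2^L\ge12^k$, then the matrix $S_I$ on $\mathcal W_k(I)\times\mathcal V(I)$ is entrywise within $C^{k+1}2^{-L}$ of a matrix of nonnegative rank at most $L^{C(k+1)}$.*

## 5 Linear Programming Formulation

Passing from a nonnegative factorization to a linear program is the method of Yannakakis [17], extended to convex sets in [10]. We control the errors through a basis of nearly maximal volume, an idea used for extended formulations by Rothvoß [15].

**Theorem 5.1** (Free Breakpoints)**.** *Fix $G$, $H$, $d$ and a rule space $\mathcal E$. For every $k\ge0$ and $\varepsilon\in(0,\frac14]$ there is a formulation $\mathrm{LP}$ of size at most*

$$\big(k+\log\tfrac1\varepsilon\big)^{C(k+1)}$$

*with the following properties for every admissible $b$.*

*(i) If $x\in\mathcal X_k$ is feasible for the right hand side $b$, then some feasible $\mu$ has the same cost as $x$ for all admissible $c$.*

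*(ii) For every feasible $\mu$ there is a policy that is feasible for the right hand side $b-\varepsilon\mathbf 1$ and whose cost is within $\varepsilon$ of that of $\mu$ for all admissible $c$.*

*In particular, for all admissible data,*

$$V(b-\varepsilon\mathbf 1,c)-\varepsilon\ \le\ \min\mathrm{LP}(b,c)\ \le\ V_k(b,c).\tag{5.1}$$

*Proof.* Append the rows $-x\ge-\mathbf 1$ to the constraints, and apply Section 4 to the enlarged system.

Consider all pairs $(b,x)$ in which $b$ is admissible and $x\in\mathcal X_k$ is feasible for $b$. With $X(t)=\int_0^tx$, each pair defines a primal trajectory

$$w=(x,\;Gx+HX-b,\;\mathbf 1-x),\qquad0\le w\le(C/\varepsilon)\mathbf 1 .$$

On each piece, the components of $w$ belong to a fixed rule space $\mathcal E'$. By Lemma 3.2(ii), their derivatives vanish identically or have at most $C$ zeros in $[0,1]$. After these zeros are added as breakpoints, $\varepsilon w/C$ lies in $\mathcal W_{k'}([0,1])$ for the rule space $\mathcal E'$ and some $k'\le C(k+1)$.

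For $L\ge C(k+1)$, Theorem 4.4 gives $R\le L^{C(k+1)}$ and vectors $\alpha(w),\beta(v)\in\mathbb R^R_+$ such that

$$\big|S_{[0,1]}(w,v)-\alpha(w)^\top\beta(v)\big|\le C^{k+1}2^{-L}/\varepsilon\qquad\big(v\in\mathcal V([0,1])\big).\tag{5.2}$$

Delete the coordinates in which $\beta$ vanishes identically. The vectors $\alpha(w)$ then form a bounded set.

Associate with each pair $(b,x)$ the vector consisting of the number $1$, the coefficients of $b$, the moments $\int t^ax\,\mathrm dt$ for $0\le a\le d$, and $\alpha(w)$. Lemma 3.1 selects $N\le R+C$ pairs $(b^i,x^i)$, with trajectories $w^i$. Let $K$ be the matrix with columns $\alpha(w^i)$. This defines $\mathrm{LP}$.

For any pair $(b,x)$, the coefficients $\mu$ supplied by Lemma 3.1 are feasible in $\mathrm{LP}$ and reproduce the moments of $x$. This proves (i).

To prove (ii), let $\mu$ be feasible. From (5.2) and $K\mu\ge0$ we get

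$$\sum_i\mu_iS_{[0,1]}(w^i,v)\ge-2NC^{k+1}2^{-L}/\varepsilon\qquad\big(v\in\mathcal V([0,1])\big).\tag{5.3}$$

Put $x^\mu=\sum_i\mu_ix^i$. For $0\le x\le\mathbf 1$ define

$$\Phi(x)=\int_0^1\mathbf 1^\top(b-Gx-HX)_+\,\mathrm dt+\sum_{j=1}^n\sum_{a=0}^d\Big|\int_0^1t^a(x_j-x^\mu_j)\,\mathrm dt\Big| .$$

This is the maximum of

$$\int y^\top(b-Gx-HX)+\int\tilde c^\top(x-x^\mu)$$

over all measurable $0\le y\le\mathbf 1$ and all polynomials $\tilde c$ of degree at most $d$ with coefficients in $[-1,1]$. Both $x$ and $(y,\tilde c)$ range over weakly compact convex subsets of $L^2$, and the expression is continuous and affine in each of them. The minimax theorem therefore provides $y$ and $\tilde c$ with

$$\min_x\Phi(x)=\int y^\top b-\int\tilde c^\top x^\mu-\int\mathbf 1^\top r_-,\qquad r=\tilde c-G^\top y-H^\top\!\!\int_t^1y .$$

The function $v=(r_+,y,r_-)$ is a nonnegative dual trajectory of the enlarged system, and it is bounded by a constant. The boundary term in (4.1) vanishes, because the primal integrals start at $0$ and the dual integrals end at $1$. Using the equality constraints of $\mathrm{LP}$, we find

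$$\sum_i\mu_iS_{[0,1]}(w^i,v)=-\min_x\Phi(x).$$

Apply (5.3) to $v/C$. It follows that some $x$ with $0\le x\le\mathbf 1$ satisfies $\Phi(x)\le\varepsilon_1:=NC^{k+1}2^{-L}/\varepsilon$.

Let $\bar x$ be obtained by averaging $x$ over the cells of a uniform grid of step $\tau$, and let $\bar X$ be its integral. If $t$ and $t'$ lie in the same cell, then $\bar X(t)$ and $X(t')$ differ by at most $\tau$ in each component. Also $b$ varies by at most $C\tau/\varepsilon$ on a cell. Hence

$$G\bar x+H\bar X-b\ge-\big(\varepsilon_1/\tau+C\tau/\varepsilon\big)\mathbf 1 .$$

Averaging changes each moment by at most $d\tau$. So the costs of $\bar x$ and $\mu$ differ by at most $(\varepsilon_1+C\tau)/\varepsilon$ for admissible $c$. Both errors are at most $\varepsilon$ if $\tau$ is a sufficiently small multiple of $\varepsilon^2$ and $\varepsilon_1\le\tau^2$.

Since $N\le L^{C(k+1)}$, the last condition holds for

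$$L=\big\lceil C'\big(\log\tfrac1\varepsilon+(k+1)\log(k+2)\big)\big\rceil$$

with a large enough constant $C'$. This proves (ii)and the bound on the size. □

**Corollary 5.2.** *Suppose that the data are admissible and that $\mathrm{CLP}(b,c)$ has an optimal policy in $\mathcal X_k$. Then*

$$V(b-\varepsilon\mathbf 1,c)-\varepsilon\le\min\mathrm{LP}(b,c)\le V(b,c).\tag{5.4}$$

*If moreover the right hand side $b+\delta\mathbf 1$ is feasible for some $\delta>0$, then*

$$0\le V(b,c)-\min\mathrm{LP}(b,c)\le\varepsilon\Big(1+\frac1\delta\sum_j\int_0^1|c_j|\,\mathrm dt\Big).\tag{5.5}$$

*Proof.* The first claim is (5.1) with $V_k=V$. For the second, let $x$ be feasible for $b-\varepsilon\mathbf 1$ and let $x^\circ$ be feasible for $b+\delta\mathbf 1$. Then $(\delta x+\varepsilon x^\circ)/(\delta+\varepsilon)$ is feasible for $b$. Its cost exceeds that of $x$ by at most $(\varepsilon/\delta)\sum_j\int|c_j|$. □

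In Example 1.1 we may take $k=1$, $\mathcal E=\operatorname{span}\{1,e^t\}$ and $\delta=\frac13$. A single formulation of size $(\log\frac1\varepsilon)^C$ then gives the optimal value within $7\varepsilon$ for every $\gamma$.

## 6 Separated Continuous Linear Programs

For separated problems the hypothesis of Corollary 5.2 holds for every feasible instance, with a single value of $k$. We start from a theorem of Pullan [14]. It states that a separated problem with constant matrices, polynomial data and a nonempty bounded feasible set has a piecewise analytic optimal policy. This means that there are finitely many pieces, each analytic on a neighbourhood of its closed interval.

We need the number of pieces to be bounded independently of the data. The proof below adapts the monotonicity of the objective rate that is known for linear data [2, 16].

**Proposition 6.1.** *There is $k=k(n,m,d)$ such that every feasible separated problem satisfying (C1) has an optimal policy that is piecewise polynomial of degree at most $d$, with at most $k$ breakpoints.*

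*Proof.* Append to $x$ slack variables for all pointwise constraints, including the upper bounds. The constraints become

$$Fx=g(t),\qquad x\ge0,\qquad z(t):=E\int_0^tx-f(t)\ge0,$$

where $F$ has full row rank. With $\xi=(x,z')$ we have

$$A\xi=\begin{pmatrix}g\\f'\end{pmatrix},\qquad A=\begin{pmatrix}F&0\\E&-I\end{pmatrix}.$$

For each basis $B$ of $A$, let $\xi^B(t)$ be the basic solution, and let $\zeta^B(t)$ be the vector of reduced costs for the cost vector $(c'(t),0)$. Put $m_B=(c',0)^\top\xi^B$. All of these are polynomials.

*Perturbation.* Relax each pointwise inequality by a small positive constant. Subtract a small positive multiple of $1+t$ from each component of $f$. Add $t\kappa$ to $c$, where $\kappa$ is a small vector.

For generic choices, every basic entry of every $\xi^B$ is a nonzero polynomial. The same holds for every nonbasic entry of every $\zeta^B$, because a nonzero vector in $\ker A$ has a nonzero $x$-part.

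Call a time *exceptional* if it is a root of one of these entries, or of a difference $m_B-m_{B'}$ that is not identically zero. The number of exceptional times is bounded in terms of $n,m,d$. We first bound the number of pieces for the perturbed problem.

*Each piece is basic.* Take a piecewise analytic optimal policy. Refine its pieces so that, inside each of them, no time is exceptional and every component of $x$ and $z$ is either positive or identically zero.

Some policy satisfies $z>0$ on $[0,1]$, because of the perturbation. The Lagrange multiplier theorem [11, §8.3] thus yields a nonnegative vector measure $\upsilon$ with $\int z^\top\mathrm d\upsilon=0$, for which the optimal policy minimizes the Lagrangian. Put $\pi(t)=\upsilon((t,1])$. For almost every $t$, the vector $x(t)$ then minimizes $(c-E^\top\pi)^\top x$ subject to $Fx=g(t)$ and $x\ge0$. Linear programming duality gives $\eta(t)$ with

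$$r=c-F^\top\eta-E^\top\pi\ge0,\qquad r^\top x=0 .$$

Thus $u:=(r,\pi)$ satisfies $u=(c,0)-A^\top(\eta,\pi)$.

On a given piece, let $B$ index the positive components of $x$ and $z$. Then $\xi$ is supported in $B$. The columns $A_B$ span the whole space, since otherwise some basic solution would have a zero basic entry at a nonexceptional time.

By complementarity, $u_B$ is constant on the piece. Since $A_B$ has full row rank, $(\eta,\pi)$ agrees almost everywhere on the piece with a polynomial, and we use this version. Differentiation gives $(c',0)_B=A_B^\top(\eta',\pi')$. If $B$ strictly contained a basis, a nonbasic reduced cost of that basis would vanish identically. Hence $B$ is a basis, $\xi=\xi^B$ and $u'=\zeta^B$.

*The multipliers are continuous at nonexceptional junctions.* Let $t$ be a nonexceptional time that separates pieces with different bases $B^-$ and $B^+$. Mark one-sided limits by $\pm$, and put $\Delta=u^+-u^-$. For every index $j$,

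$$\Delta_j\,\xi_j^+\le0\le\Delta_j\,\xi_j^- .\tag{6.1}$$

For a component of $x$ this follows from $r^\pm,x^\pm\ge0$ and complementarity. For a component of $z$ we have $\Delta_j\le0$, and $\Delta_j\ne0$ forces $z_j(t)=0$. In that case $\xi_j^+\ge0\ge\xi_j^-$.

The vector $\Delta$ lies in the row space of $A$, while $\xi^+-\xi^-$ lies in its kernel. So all products in (6.1) vanish. The basic entries of $\xi^+$ are nonzero, which gives $\Delta_{B^+}=0$ and hence $\Delta=0$.

*Bases do not recur.* At the same junction,

$$m_{B^+}(t)-m_{B^-}(t)=\sum_{j\in B^+\setminus B^-}\zeta_j^{B^-}(t)\,\xi_j^+ .$$

No factor on the right vanishes. If $j$ is a component of $x$, then $\xi_j^+>0$. Moreover $r_j(t)=0$ by continuity, and $r_j\ge0$ to the left of $t$, so $\zeta_j^{B^-}(t)<0$. If $j$ is a component of $z$, then $z_j$ vanishes to the left of $t$, so $\xi_j^+>0$. Here $\zeta_j^{B^-}(t)<0$ because $\pi_j$ is nonincreasing.

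Therefore $m_{B^+}(t)<m_{B^-}(t)$. Between consecutive exceptional times the order of the $m_B$ is fixed, so a basis that has been left cannot return. After adjacent pieces with the same basis are merged, their number is bounded in terms of $n,m,d$.

*Removing the perturbation.* Let the perturbation tend to zero. Along a subsequence, the sequence of bases is constant and the breakpoints converge. The polynomials $\xi^B$ converge as well. The limit policy is feasible for the original problem. It is optimal, because the perturbed problems are relaxations whose costs converge uniformly to the original cost. □

Apply Theorem 5.1 with this $k$, taking $\mathcal E$ to be the polynomials of degree at most $d$. Then $V_k=V$ for all admissible data, feasible or not. We obtain our second main result.

**Theorem 6.2** (Separated Problems)**.** *Fix $d$ and separated constraint matrices $G,H$. For every $\varepsilon\in(0,\frac14]$ there is a single formulation $\mathrm{LP}$ of size at most $(\log\frac1\varepsilon)^C$ that satisfies (5.4) for all admissible data. It also satisfies (5.5) whenever the right hand side $b+\delta\mathbf 1$ is feasible for some $\delta>0$.*

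**Remark 6.3.** For non-separated problems, (5.1) holds without any structural hypothesis, but it compares the linear program only with policies in $\mathcal X_k$. The size remains $\varepsilon^{-o(1)}$ as long as $k=o(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$. We do not know whether polylogarithmic size suffices for non-separated systems whose optimal policies switch infinitely often.
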